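\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Fcal{\mathcal{F}}
\def\Ccal{\mathcal{C}}
\def\Ocal{\mathcal{O}}
\def\Vcal{\mathcal{V}}
\def\Qcal{\mathcal{Q}}
\def\Xcal{\mathcal{X}}
\def\Ycal{\mathcal{Y}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Agreement after a small revision of beliefs]{Equilibrium in incomplete Brownian markets after an arbitrarily small revision of beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a finite group of agents must revise their beliefs in order to agree on prices and trades for contingent claims that are traded continuously in a Brownian economy. The agents maximize expected utility of terminal wealth. They have arbitrary utility functions on the real line satisfying the Inada conditions, and arbitrary bounded random endowments. The claims are bounded, no portfolio of them has its payoff known before maturity, and there may be fewer claims than Brownian motions. We prove that an arbitrarily small revision is enough: the beliefs for which an exact Radner equilibrium exists are dense, in total variation, among those absolutely continuous with respect to Wiener measure. No Markov, smoothness or smallness assumption is made on endowments or payoffs. An example shows that the revision cannot be omitted. The proof combines a theorem of Borsuk--Ulam type on a binary tree with a stochastic control argument.
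\end{abstract}

\maketitle

\section{Introduction}

In an incomplete market, absence of arbitrage does not determine the price of a contingent claim, and agents with different beliefs may fail to agree on one. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos \cite{PPXY} proposed that such agents reach agreement by revising their subjective probabilities, and that they revise them as little as possible. Their model has a seller, a buyer and one claim, traded once; see \cite{BPPXY,APXY} for related schemes in the presence of a financial market. In this paper we pose their minimal revision problem for any number of agents who can trade several claims continuously and in any amount. Agreement must then cover prices at all dates as well as quantities, so it is an equilibrium in the sense of Radner \cite{Radner}. This ties the size of the revision to a long-standing question, the existence of equilibrium in incomplete markets in continuous time.

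With finitely many states that question is well understood. Hart \cite{Hart} showed that an equilibrium may fail to exist, because the risks that can be traded depend on prices. Duffie and Shafer \cite{DS} showed that an arbitrarily small perturbation of the economy restores existence. In Brownian economies, general utility functions have been treated when the market turns out to be complete \cite{AR,HMT,RH,Kramkov}. For incomplete markets, the results known to us rely on special preferences. Most assume exponential utility, together with Markovian or small data \cite{Zitkovic,CL,KXZ,XZ}; others treat mean-variance preferences \cite{CHM}, or power utility with limited participation \cite{GLL}. The closest model to ours is that of Escauriaza, Schwarz and Xing \cite{ESX}. They prove existence, without any perturbation, for exponential agents who trade one dividend-paying stock, with smooth Markovian data. The closest statement in form is that of Kramkov and Pulido \cite{KP}: the measures under which given payoffs generate a complete market form an empty or dense set.

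We prove a counterpart, for incomplete Brownian markets, of the dense existence implied by the theorem of Duffie and Shafer. The utility functions are defined on the real line and satisfy the Inada conditions, as in \cite{PPXY}. Endowments and payoffs are bounded measurable functionals of the Brownian path, and no portfolio of the claims has its payoff known before maturity. Under these assumptions, an arbitrarily small change of beliefs in total variation produces an exact equilibrium in the original filtration. If the beliefs have densities bounded above and away from zero, for instance under the common prior given by Wiener measure, one may instead change the endowments by an amount that is small in probability. We know of no earlier existence theorem for these markets, even for a dense set of data, that allows general utility functions.

The proof starts from a binary tree on which the agents learn one direction of the Brownian increment at a time. The directions are unknowns, chosen so that at each step either the market is complete, or prices do not move. That such a choice exists follows from a combination of Brouwer's theorem with the Borsuk--Ulam theorem for trees used by Gromov \cite{Gromov}. Mod $2$ arguments of this kind were introduced in equilibrium theory in \cite{HLM,HMM}. The tree equilibrium is a bi-martingale in the sense of Aumann and Hart \cite{AH}. We transfer it to Brownian motion through the value function of a control problem, mollified as in Krylov \cite{Krylov}. The tree equilibria are not required to converge, and this is why no regularity of the data is needed. The remaining errors are then absorbed into the beliefs.

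Section \ref{setting} formulates the problem and states the main theorem. Section \ref{tree} solves the economy on the tree, and Section \ref{transfer} passes to continuous time. Section \ref{exact} completes the proof. Section \ref{example} gives an economy in which some revision is necessary. Two technical proofs are placed in the appendices.

\section{Problem formulation}\label{setting}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\Fcal_1,\P)$, and let $(\Fcal_t)_{0\le t\le1}$ be its augmented natural filtration. There are $n$ agents, indexed by $\beta$. Agent $\beta$ has a utility function $U_\beta$, an endowment $w_\beta$ received at time $1$, and initial beliefs $Q_\beta^0$. The agents trade a riskless asset of constant price and $m\ge1$ claims in zero net supply, which pay $F=(F^1,\dots,F^m)$ at time $1$. A positive supply can be included in the endowments. We assume the following.

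\begin{itemize}
\item[(A1)] Each $U_\beta:\R\to\R$ is continuously differentiable, strictly increasing and strictly concave, with $U_\beta'(-\infty)=+\infty$ and $U_\beta'(+\infty)=0$.
\item[(A2)] The variables $w_\beta$ and $F$ are bounded and $\Fcal_1$-measurable. Each $Q_\beta^0$ is a probability measure with a density $\rho_\beta$ with respect to $\P$.
\item[(A3)] For every $t<1$, the matrix $\Cov(F\mid\Fcal_t)$ is almost surely positive definite.
\end{itemize}

Given a continuous semimartingale $S$, a strategy $\theta$ is \emph{admissible} if it is predictable, $S$-integrable, and its gains $\int_0^t\theta\,dS$ are bounded below by a constant. An \emph{equilibrium} for beliefs $Q_1,\dots,Q_n$ equivalent to $\P$ consists of a bounded continuous semimartingale $S$ with $S_1=F$ and admissible strategies $\theta_\beta$ such that $\sum_\beta\theta_\beta=0$ and each $\theta_\beta$ maximizes
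\[
\E_{Q_\beta}\Big[U_\beta\Big(w_\beta+\int_0^1\theta\,dS\Big)\Big]
\]
over all admissible $\theta$. We write $G_\beta(t)=\int_0^t\theta_\beta\,dS$. These gains are bounded, since they are bounded below and add up to zero. When $m<d$, the market is necessarily incomplete.

Let $\|Q-Q'\|=\E|dQ/d\P-dQ'/d\P|$. For bargaining powers $\lambda_\beta>0$, the minimal revision problem is
\begin{equation}\label{primal}
\inf\Big\{\sum_{\beta}\lambda_\beta\|Q_\beta-Q_\beta^0\|\ :\ \text{an equilibrium exists for }Q_1,\dots,Q_n\Big\}.
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. For every $\epsilon>0$ there are beliefs $Q_\beta$, with densities bounded above and away from zero, such that $\|Q_\beta-Q_\beta^0\|\le\epsilon$ for all $\beta$ and an equilibrium exists. In this equilibrium the price is, at all times, the marginal valuation of every agent:
\begin{equation}\label{marginal}
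S_t=\frac{\E_{Q_\beta}[U_\beta'(w_\beta+G_\beta(1))F\mid\Fcal_t]}{\E_{Q_\beta}[U_\beta'(w_\beta+G_\beta(1))\mid\Fcal_t]}\ .
\end{equation}
In particular, the value of problem \eqref{primal} is zero.
\end{theorem}

The proof is completed in Section \ref{exact}.

\begin{remark}
Assumption (A3) holds for $F=g(W_1)$ whenever $g$ is bounded and $1,g^1,\dots,g^m$ are linearly independent modulo Lebesgue null sets. It can also be obtained by a uniformly small change of any bounded $F$. Indeed, if $F'$ is bounded and satisfies (A3), then $\det\Cov(F+\kappa F'\mid\Fcal_t)$ is a nonzero polynomial in $\kappa$. It suffices to check (A3) along a sequence $t\uparrow1$, so by Fubini's theorem $F+\kappa F'$ satisfies (A3) for almost every $\kappa$.
\end{remark}

\section{Preliminary results on equilibrium in discrete time}\label{tree}

Densities that are bounded above and away from zero are dense in $L^1$ among all densities. We may therefore fix $K\ge1$ and assume, in Sections \ref{tree}--\ref{exact}, that
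\[
|w_\beta|\le K,\qquad |F|\le K,\qquad 1/K\le\rho_\beta\le K .
\]
We put $k=\min(m,d)$.

\subsection{Simple data and penalized utilities}

Let $T\in(0,1)$ and divide $[0,T]$ into $J$ equal intervals. Let $\xi\in\R^{dJ}$ be the vector of increments of $W$ over these intervals. Thus $\xi=\int_0^T\iota_t\,dW_t$, where $\iota_t$ embeds $\R^d$ as the block of the interval containing $t$. By \emph{simple data} we mean $T$, $J$ and Lipschitz functions $\hat w_\beta,\hat F,\hat\rho_\beta$ of $\xi$ which satisfy the same bounds as $w_\beta,F,\rho_\beta$.

Fix a number $c\ge1$, to be chosen at the end. Put $\psi_0(g)=\max_\beta1/U_\beta'(K+g)$ and
\[
\psi(g)=1+\psi_0(0)+\int_0^{(g+1)^+}\!\psi_0(s)\,ds,\qquad
b(g)=-2\int_c^{\max(c,-g)}\!(s-c)\,\psi(n(s+1))^2\,ds .
\]
Then $\psi$ is convex and nondecreasing, and $\psi\ge\max(1,\psi_0)$. The function $b$ is $C^1$, concave and nondecreasing. It vanishes on $[-c,\infty)$ and satisfies
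\begin{equation}\label{bpsi}
|b(-s)|\ge\psi(ns)^2\qquad\text{for }s\ge c+1 .
\end{equation}
On the tree, the agents will use the penalized utilities
\[
u_\beta(\xi,g)=\hat\rho_\beta(\xi)\,U_\beta(\hat w_\beta(\xi)+g)+b(g),
\]
whose derivative in $g$ we denote by $u_\beta'$. By (A1), for each $a>1$ there is a constant $C(a)$, depending only on $a$, $K$ and the $U_\beta$, such that
\begin{equation}\label{coercive}
u_\beta(\xi,g)-u_\beta(\xi,0)\le C(a)+g^+/a-a\,g^-+b(g).
\end{equation}

\subsection{The tree and a fixed point lemma}

Let $N$ be a multiple of $J$ and $h=T/N$. Consider a binary tree with $N$ periods of duration $h$. Each period consists of $d-k$ \emph{closed} steps followed by $d$ \emph{open} steps. The children of a node $\nu$ are $\nu+$ and $\nu-$, and each is reached with probability $1/2$. We use $\P$ and $\E$ on the tree as well, and we denote values at the root and at the leaves by the times $0$ and $T$. Let $\Ccal$ and $\Ocal$ be the sets of nodes from which a closed or an open step is taken.

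Regard $\R^j$ as the span of the first $j$ basis vectors $e_1,\dots,e_j$ of $\R^d$. A \emph{configuration} $v$ assigns a unit vector $v_\nu$ to each $\nu\in\Ccal$, subject to the following rule. If $\nu$ starts the $j$-th closed step of its period, then $v_\nu\in\R^{m+j}$, and $v_\nu$ is orthogonal to the vectors at the $j-1$ ancestors of $\nu$ in that period. Let $\Vcal$ be the set of configurations.

Along each path through a period, let $\Pi$ be the orthogonal projection onto the complement of the $d-k$ vectors chosen in that period. It has rank $k$. For the $i$-th open step of the period we put $v_\nu=\Pi e_i$. On the tree, $\xi$ is the walk in $\R^{dJ}$ which starts at $0$ and moves by $\pm\sqrt h\,\iota v_\nu$ from $\nu$ to $\nu\pm$. Here $\iota$ is the embedding for the current period.

An automorphism $\gamma$ of the tree is described by signs $s_\nu$, through $\gamma(\nu\varepsilon)=\gamma(\nu)(s_\nu\varepsilon)$ for $\varepsilon=\pm$. Let $\Gamma$ be the group of automorphisms with $s_\nu=+$ for all $\nu\in\Ocal$. It acts on families of vectors $(x_\nu)_{\nu\in\Ccal}$, and in particular on $\Vcal$, by $(\gamma x)_{\gamma\nu}=s_\nu x_\nu$. It acts on $\R^{\Ocal}$ by $(\gamma q)_{\gamma\nu}=q_\nu$. The walk of $\gamma v$ at the node $\gamma\nu$ equals the walk of $v$ at $\nu$.

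\begin{lemma}\label{BU}
Let $0<\delta<1/2$ and $\Qcal=[\delta,1-\delta]^{\Ocal}$. Let $\Phi:\Vcal\times\Qcal\to\Qcal$ and $D:\Vcal\times\Qcal\to(\R^m)^{\Ccal}$ be continuous and $\Gamma$-equivariant. Then there is a point $(v,q)$ with $\Phi(v,q)=q$ and $D(v,q)=0$.
\end{lemma}

The proof is given in Appendix \ref{appBU}.

\subsection{Existence and uniform estimates}

A pair $(X,Y)$ of vector-valued martingales on the tree is a \emph{split martingale} if $X$ moves only at open steps and $Y$ only at closed steps. The product of a component of $X$ and a component of $Y$ is then a martingale.

\begin{proposition}\label{treeeq}
For all simple data and all $N$, there are a configuration and processes $\Lambda>0$, $L_\beta>0$, $S$ and $G=(G_\beta)$ on the tree with the following properties.
\begin{itemize}
\item[(i)] $X=(\Lambda,\Lambda S,\Lambda G)$ and $Y=(L_\beta)$ form a split martingale. Moreover $\Lambda_0=1$, $G(0)=0$, $\sum_\beta G_\beta=0$ and $|S|\le K$.
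\item[(ii)] With $Z_\beta=\Lambda L_\beta$, we have $S=\hat F(\xi)$ and $Z_\beta=u_\beta'(\xi,G_\beta)$ at the leaves.
\item[(iii)] $\E|G_\beta(T)|+\E|b(G_\beta(T))|\le C_0$, where $C_0$ depends only on $K$, $n$ and the utility functions.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(v,q)\in\Vcal\times\Qcal$. At an open node $\nu$, agent $\beta$ may buy any amount $g_{\beta,\nu}$ of a bet that costs $q_\nu$ and pays $1$ at $\nu+$. Her gains $G_\beta$ then move by $g_{\beta,\nu}(1-q_\nu)$ at $\nu+$ and by $-g_{\beta,\nu}q_\nu$ at $\nu-$. There is no trade at closed nodes. She maximizes $\E\,u_\beta(\xi,G_\beta(T))$.

Let $\P^q$ be the measure under which the step from $\nu$ to $\nu+$ has probability $q_\nu$ at open nodes and $1/2$ at closed nodes. Gains are $\P^q$-martingales. Hence the terminal gains determine the positions, and $\E\,G_\beta(T)^+\le C\,\E\,G_\beta(T)^-$ with $C$ depending only on $\delta$ and the tree. By \eqref{coercive} with $a$ large, the objective is coercive, uniformly in $(v,q)$. It is also strictly concave. So the optimal positions exist, are unique, and depend continuously and equivariantly on $(v,q)$.

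Let $S$ be the $\P^q$-martingale with terminal value $\hat F(\xi)$, and put $\bar g_\nu=\sum_\beta g_{\beta,\nu}$. We apply Lemma \ref{BU} to the projected price adjustment and to the price jumps at closed nodes:
\[
\Phi(v,q)_\nu=\mathrm{proj}_{[\delta,1-\delta]}(q_\nu+\bar g_\nu),\qquad D(v,q)_\nu=S(\nu+)-S(\nu-).
\]
Both maps are continuous and equivariant. At the resulting point, $S$ does not move at closed steps. Also $\bar g_\nu>0$ forces $q_\nu=1-\delta$, and $\bar g_\nu<0$ forces $q_\nu=\delta$. Thus $\bar g_\nu(1/2-q_\nu)\le0$ at every open node, which gives $\E\sum_\beta G_\beta(T)\le0$.

Each agent does at least as well as by not trading. Using \eqref{coercive} with $a=2$ and the inequality $g^+/2-2g^-\le g-|g|/2$, we get
\[
0\le nC(2)-\sum_\beta\Big(\tfrac12\E|G_\beta(T)|+\E|b(G_\beta(T))|\Big).
\]
This proves (iii).

Let $Z_\beta$ be the martingale with terminal value $u_\beta'(\xi,G_\beta(T))$. The first order condition at an open node reads
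\begin{equation}\label{foc}
Z_\beta(\nu+)=2q_\nu Z_\beta(\nu),\qquad Z_\beta(\nu-)=2(1-q_\nu)Z_\beta(\nu).
\end{equation}
The tree is finite, so (iii) bounds $G_\beta$ at every leaf, independently of $\delta$. Hence $Z_\beta$ stays in a compact subset of $(0,\infty)$ that does not depend on $\delta$. For small $\delta$, \eqref{foc} then gives $\delta<q_\nu<1-\delta$. Therefore $\bar g_\nu=0$ for all $\nu$, and $\sum_\beta G_\beta=0$.

Finally, let $\Lambda$ be the density process of $\P^q$ and put $L_\beta=Z_\beta/\Lambda$. The martingale $(\Lambda,\Lambda S,\Lambda G)$ does not move at closed steps. By \eqref{foc}, $L_\beta$ does not move at open steps, and it is a martingale because $\Lambda$ is constant at closed steps.
\end{proof}

Let $\R^n_0$ be the space of vectors with zero sum. For $R>1$ define the compact convex sets
\[
\Xcal_{R,K}=\{(l,x,y)\in\R\times\R^m\times\R^n_0:\ 1/R\le l\le R,\ |x|\le Kl,\ |y|\le Rl\}
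\]
and $\Ycal_R=[1/R,R]^n$.

\begin{lemma}\label{estimates}
The processes of Proposition \ref{treeeq} satisfy the following estimates, uniformly over all simple data and all $N$.
\begin{itemize}
\item[(i)] $Z_\beta(0)\le C_1$, where $C_1$ does not depend on $c$.
\item[(ii)] There are a constant $M$ and a convex nondecreasing function $\Theta\ge0$ on $[0,\infty)$, with $\Theta(x)/x\to\infty$, such that $\sum_\beta\E\,\Theta(Z_\beta\psi(G_\beta))\le M$ at every stopping time.
\item[(iii)] The probability that $(X,Y)$ ever lies outside $\Xcal_{R,K}\times\Ycal_R$ tends to zero as $R\to\infty$.
\end{itemize}
\end{lemma}

The proof is given in Appendix \ref{appest}.

\section{From the tree to continuous time}\label{transfer}

On the tree, traded and untraded risks are revealed in turn, while Brownian motion reveals them simultaneously. We now show that this difference has an arbitrarily small cost. A \emph{Brownian split martingale} on $[0,T]$ is a pair
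\[
X_t=X_0+\int_0^ta\,\Pi\,dW,\qquad Y_t=Y_0+\int_0^ta'(I-\Pi)\,dW .
\]
Here $\Pi$ is a predictable process of orthogonal projections of rank $k$, and $a,a'$ are predictable matrix processes, square integrable for $dt\otimes d\P$. We call $(\Pi,a,a')$ a \emph{control}.

\begin{proposition}\label{realize}
Let $\Xcal,\Ycal$ be compact convex subsets of Euclidean spaces, and let $\Xcal',\Ycal'$ be compact neighborhoods of them. Let $\varphi\ge0$ be bounded and uniformly continuous on $\R^{dJ}\times\Xcal'\times\Ycal'$. Suppose that for arbitrarily large $N$ there are a configuration and a split martingale, with values in $\Xcal\times\Ycal$, such that $\E\,\varphi(\xi,X_T,Y_T)\le M'$. Then there is a Brownian split martingale with values in $\Xcal'\times\Ycal'$, starting at the initial value of one of these, such that $\E\,\varphi(\xi,X_T,Y_T)\le M'+1$.
\end{proposition}

\begin{proof}
Choose $r>0$ such that the closed $r$-neighborhood of $\Xcal\times\Ycal$ lies in $\Xcal'\times\Ycal'$. By inf-convolution, choose a Lipschitz function $\tilde\varphi\ge0$ on the whole space that is within $1/8$ of $\varphi$ on the domain of $\varphi$. For $z=(\xi,x,y)$ put
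\[
\varphi_A(z)=\tilde\varphi(z)+A\dist((x,y),\Xcal\times\Ycal),
\]
where $A$ is so large that $(M'+1)\sup\varphi\le Ar/4$. Let $\ell$ be a Lipschitz constant of $\varphi_A$.

\emph{Step 1: the value function.} For a control that depends only on the increments of $W$ after time $t$, write
\[
\Delta_{t,t'}=\Big(\int_t^{t'}\iota\,dW,\ \int_t^{t'}a\,\Pi\,dW,\ \int_t^{t'}a'(I-\Pi)\,dW\Big).
\]
Let $V(t,z)$ be the infimum of $\E\,\varphi_A(z+\Delta_{t,T})$ over these controls. The cost of each control is $\ell$-Lipschitz in $z$, and hence so is $V$. For every control on $[t,t']$,
\begin{equation}\label{dpp}
V(t,z)\le\E\,V(t',z+\Delta_{t,t'}).
\end{equation}
To see this, divide a large ball into finitely many small cells. After time $t'$, use a control that is nearly optimal on the cell containing $z+\Delta_{t,t'}$, and take $a=a'=0$ outside the ball. The contribution from outside the ball tends to zero as the ball grows, because the cost grows at most linearly.

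Let $V_\eta(t,\cdot)$ be the convolution of $V(t,\cdot)$ with a smooth probability density supported in the ball of radius $\eta$. Then $V_\eta$ satisfies \eqref{dpp}, is $\ell$-Lipschitz in $z$, and is within $\ell\eta$ of $V$. Its third derivatives in $z$ are bounded uniformly in $t$. In the rest of the proof, $C$ denotes constants that may depend on $\eta$ and $\ell$ but not on $N$.

\emph{Step 2: one period of the tree.} Condition on a node that starts a period $[t,t+h]$. Let $z$ be the value of $(\xi,X,Y)$ at that node, let $\Delta$ be its increment over the period, and put $s=\E|\Delta|^2$. We claim that
\begin{equation}\label{period}
V_\eta(t,z)\le\E\,V_\eta(t+h,z+\Delta)+C\min(h^{1/2},s^{3/2}).
\end{equation}

For the bound $h^{1/2}$, divide $[t,t+h]$ into $2d-k$ equal intervals, one for each step. Let $\Pi$ be the projection onto $\R^k$. The sign of the increment of $W^1$ over one of the intervals is a stochastic integral against $W^1$. So a control on that interval reproduces exactly the law of an open step of $(X,Y)$. If there are closed steps, then $k<d$, and the sign of the increment of $W^d$ reproduces a closed step in the same way. The component $\xi$ moves by $O(\sqrt h)$ in mean, both on the tree and under the control. By \eqref{dpp}, the value of $V_\eta$ at each node is at most its average over the two children plus $C\sqrt h$. Iterating gives the first bound.

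For the bound $s^{3/2}$, fix a path $\omega$ through the period. Let $\pm\zeta_1,\dots,\pm\zeta_{2d-k}$ be the possible moves of $(\xi,X,Y)$ at its nodes. Since $s=\E\sum_i|\zeta_i|^2$ and each path has probability at least $4^{-d}$, we have $|\zeta_i|^2\le4^ds$. Consider the Gaussian vector $\Xi_\omega=\sum_i\varepsilon_i\zeta_i$, where the $\varepsilon_i$ are independent standard normal variables. We show that it can be realized as $\Delta_{t,t+h}$ for a deterministic control.

Let $\Pi$ be the projection attached to $\omega$, and put $\bar W=(W_{t+h}-W_t)/\sqrt h$. For a closed step with direction $v_i$, take $\varepsilon_i=v_i\cdot\bar W$. For the $d$ open steps, take the components of
\[
\Pi\bar W+(I-\Pi)\varepsilon' .
\]
Here the entries of $\varepsilon'\in\R^d$ are the Wiener integrals of $d$ orthonormal functions with mean zero on $[t,t+h]$ against $u\cdot W$, where $u$ is a unit vector in the range of $\Pi$. Thus $\varepsilon'$ is standard Gaussian and independent of $\bar W$, and the $\varepsilon_i$ are independent standard normal variables. The $X$-component of $\Xi_\omega$ is a Wiener integral against $\Pi W$, and its $Y$-component is one against $(I-\Pi)W$. Its $\xi$-component is $\sqrt h\,\iota((I-\Pi)\bar W+\Pi\bar W)=\iota(W_{t+h}-W_t)$, as required.

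By \eqref{dpp}, $V_\eta(t,z)\le\E\,V_\eta(t+h,z+\Xi_\omega)$. Now average over $\omega$. The resulting mixture of Gaussian vectors is centered and has covariance $\E\sum_i\zeta_i\zeta_i^\top$, which is the covariance of $\Delta$. Both have third absolute moments at most $Cs^{3/2}$. Taylor's formula for $V_\eta(t+h,\cdot)$ at $z$ gives the second bound.

\emph{Step 3: summation.} We have $\min(h^{1/2},s^{3/2})\le h^{1/6}s$. By orthogonality of martingale increments, the expected sum of $s$ over all periods is at most $dT+\operatorname{diam}(\Xcal\times\Ycal)^2$. Summing \eqref{period}, we obtain at the root $z_0$
\[
V(0,z_0)\le M'+\tfrac18+2\ell\eta+Ch^{1/6}.
\]
Choose $\eta$ small and then $N$ large, so that the right side is less than $M'+1/2$. Some control then satisfies $\E\,\varphi_A(\xi,X_T,Y_T)\le M'+1/2$.

The distance from $(X_t,Y_t)$ to the convex set $\Xcal\times\Ycal$ is a continuous submartingale. By Doob's inequality, it reaches $r$ with probability at most $(M'+1)/(Ar)$. Set $a=a'=0$ from that time on. The stopped pair takes values in $\Xcal'\times\Ycal'$, and its expected value of $\varphi$ is at most $M'+\frac12+\frac18+\frac14$.
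\end{proof}

\begin{corollary}\label{approx}
For all simple data and all $\delta\in(0,1)$, there is a Brownian split martingale $X=(\Lambda,\Lambda S,\Lambda G)$, $Y=(L_\beta)$ on $[0,T]$ with the following properties, where $Z_\beta=\Lambda L_\beta$.
\begin{itemize}
\item[(i)] $\Lambda$ and the $L_\beta$ are bounded above and away from zero, $G$ is bounded, and $|S|\le2K$. Moreover $G(0)=0$, $\sum_\beta G_\beta=0$ and $Z_\beta(0)\le C_1$.
\item[(ii)] The variables $H_\beta=Z_\beta(T)\psi(G_\beta(T))$ satisfy $\sum_\beta\E\,\Theta(H_\beta)\le M+2$.
\item[(iii)] $\E\min(1,\mathcal E)\le\delta$, where
\[
\mathcal E=|S_T-\hat F(\xi)|+\sum_\beta|Z_\beta(T)-u_\beta'(\xi,G_\beta(T))| .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Choose $R$ so that the probability in Lemma \ref{estimates}(iii) is at most $\delta/(2M+4)$. Stop each tree martingale $(X,Y)$ at the first node that has a child outside $\Xcal_{R,K}\times\Ycal_R$, and let $\xi$ continue. The stopped pair is a split martingale with values in that set. Each child has probability $1/2$, so stopping occurs with probability at most $\delta/(M+2)$. When it does not occur, $\mathcal E=0$.

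Regard
\[
\varphi=\sum_\beta\Theta(Z_\beta\psi(G_\beta))+\frac{M+2}{\delta}\min(1,\mathcal E)
\]
as a function of $(\xi,X,Y)$ on $\R^{dJ}\times\Xcal_{2R,2K}\times\Ycal_{2R}$. It is bounded and uniformly continuous. By Lemma \ref{estimates}(ii), its expectation on each stopped tree is at most $M+1$. Now apply Proposition \ref{realize}.
\end{proof}

\section{Exact equilibrium}\label{exact}

Take processes as in Corollary \ref{approx}. Since $X$ and $Y$ are bounded and have zero covariation, $Z_\beta$, $Z_\beta S$ and $Z_\beta G$ are martingales. So $S$ and $G$ are martingales under each of the measures $N_\beta$ defined on $\Fcal_1$ by $dN_\beta/d\P=Z_\beta(T)/Z_\beta(0)$. Two defects remain: the gains need not be stochastic integrals against $S$, and the price does not end at $F$. We remove them in turn.

\subsection{Spanning and settlement}

\begin{lemma}\label{span}
For every $\delta'>0$ there is a continuous process $S'$ on $[0,T]$, a martingale under every $N_\beta$, such that $\E[Z_1(T)|S'_T-S_T|]\le\delta'$ and $G_\beta=\int\theta_\beta\,dS'$ for strategies with $\sum_\beta\theta_\beta=0$.
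\end{lemma}

\begin{proof}
Write $d\Lambda=-\Lambda\,\mu\cdot dW$, where $\mu=\Pi\mu$, and put $dB=\Pi\,dW+\mu\,dt$. The $L_\beta$ are driven by $(I-\Pi)\,dW$. By Girsanov's theorem, $B$ is therefore a martingale under every $N_\beta$, with $d\langle B\rangle=\Pi\,dt$. It\^o's formula gives $dS=\sigma\,dB$ and $dG_\beta=\pi_\beta\,dB$, where $\sigma=\sigma\Pi$, $\pi_\beta=\pi_\beta\Pi$ and $\sum_\beta\pi_\beta=0$.

Since $k\le m$, we can choose $m\times d$ matrices $O$, as a Borel function of $\Pi$, with $O^\top O=\Pi$. Put $S'=S+\kappa\int O\,dB$. The matrix $O^\top(\sigma+\kappa O)=O^\top\sigma+\kappa\Pi$ is invertible on the range of $\Pi$, except for at most $k$ values of $\kappa$. By Fubini's theorem, for almost every $\kappa>0$ the rows of $\sigma+\kappa O$ span the range of $\Pi$, $dt\otimes d\P$-almost everywhere.

For such $\kappa$, let $\theta_\beta=\pi_\beta(\sigma+\kappa O)^\dagger$, where $\dagger$ denotes the pseudo-inverse. Then $\theta_\beta(\sigma+\kappa O)=\pi_\beta$. Hence $\theta_\beta$ is $S'$-integrable with integral $G_\beta$, and $\sum_\beta\theta_\beta=0$. Finally $\E[Z_1(T)|S'_T-S_T|]\le C_1\kappa\sqrt k$, and we take $\kappa$ small.
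\end{proof}

Let $\bar F=\E[F\mid\Fcal_T]$, and let $\chi$ be the least eigenvalue of $\Cov(F\mid\Fcal_T)$. By (A3), $\chi>0$. Put
\[
p_\beta=\frac{Z_\beta(T)}{U_\beta'(w_\beta+G_\beta(T))}\ .
\]
By the choice of $\psi$, we have $p_\beta\le H_\beta$.

\begin{lemma}\label{settle}
Let $0<\eta\le1/(4K)$. There is an event $A$ such that
\begin{equation}\label{badevent}
\eta\,\E[Z_1(T)\chi;A]\le\E[Z_1(T)|S'_T-\bar F|] .
\end{equation}
If $\P(A)<1$, there are variables $\tilde p_\beta$, bounded above and away from zero, with
\begin{equation}\label{pclose}
\E|\tilde p_\beta-p_\beta|\le2\eta K\,\E H_\beta+2\,\E[H_\beta;A],
\end{equation}
such that the beliefs $dQ_\beta=(\tilde p_\beta/\E\tilde p_\beta)\,d\P$ admit an equilibrium satisfying \eqref{marginal}.
\end{lemma}

\begin{proof}
For $t\le T$, consider the continuous $N_1$-martingales
\[
F_t=\E_{N_1}[F\mid\Fcal_t],\qquad\chi_t=\E_{N_1}[\chi\mid\Fcal_t]>0,\qquad D_t=S'_t-F_t .
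\]
Given $\Fcal_T$, the measures $N_1$ and $\P$ coincide, so $F_T=\bar F$. Let $\tau$ be the first time at which $|D_t|\ge\eta\chi_t$, or $T$ if there is no such time, and let $A=\{\tau<T\}$. By optional sampling,
\[
\eta\,\E_{N_1}[\chi;A]=\eta\,\E_{N_1}[\chi_\tau;A]\le\E_{N_1}|D_\tau|\le\E_{N_1}|D_T|,
\]
which is \eqref{badevent}.

Suppose that $\P(A)<1$. Then $|D_0|<\eta\chi_0$, and so $|D_t|\le\eta\chi_t$ on $[0,\tau]$. By the conditional variance formula, $\Sigma=\Cov_{N_1}(F\mid\Fcal_\tau)$ satisfies $\Sigma\ge\chi_\tau I$. Put
\[
\zeta=1+D_\tau^\top\Sigma^{-1}(F-F_\tau),\qquad\tilde\zeta=\zeta\,Z_1(T)/Z_1(\tau).
\]
Then $|\zeta-1|\le2\eta K\le1/2$, and
\[
\E[\tilde\zeta\mid\Fcal_\tau]=1,\qquad\E[\tilde\zeta F\mid\Fcal_\tau]=F_\tau+D_\tau=S'_\tau .
\]
Let $\tilde N_\beta$ be the measure with density $Z_\beta(\tau)\tilde\zeta/Z_\beta(0)$. It agrees with $N_\beta$ on $\Fcal_\tau$, and its conditional law given $\Fcal_\tau$ is the same for all $\beta$. Define
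\[
\tilde S_t=S'_t\quad\text{for }t\le\tau,\qquad\tilde S_t=\frac{\E[\tilde\zeta F\mid\Fcal_t]}{\E[\tilde\zeta\mid\Fcal_t]}\quad\text{for }\tau\le t\le1 .
\]
This process is bounded and continuous, ends at $F$, and is a martingale under every $\tilde N_\beta$. The strategies $\theta_\beta1_{[0,\tau]}$ add up to zero. Their gains $G_\beta(t\wedge\tau)$ are bounded $\tilde N_\beta$-martingales.

Now put
\[
\tilde p_\beta=\frac{Z_\beta(\tau)\,\tilde\zeta}{U_\beta'(w_\beta+G_\beta(\tau))}\ .
\]
This variable is bounded above and away from zero. The measure $U_\beta'(w_\beta+G_\beta(\tau))\,dQ_\beta$ is a constant multiple of $\tilde N_\beta$, which gives \eqref{marginal}. The gains of any admissible $\theta$ form a $\tilde N_\beta$-supermartingale. By concavity, for some constant $C>0$,
\[
\E_{Q_\beta}U_\beta\Big(w_\beta+\int_0^1\theta\,d\tilde S\Big)-\E_{Q_\beta}U_\beta(w_\beta+G_\beta(\tau))\le C\,\E_{\tilde N_\beta}\Big[\int_0^1\theta\,d\tilde S-G_\beta(\tau)\Big]\le0 .
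\]
So we have an equilibrium.

It remains to prove \eqref{pclose}. Outside $A$ we have $\tilde p_\beta=\zeta p_\beta$, which accounts for the first term. Since $\psi$ is convex, $Z_\beta\psi(G_\beta)$ is a submartingale. As $A\in\Fcal_\tau$,
\[
\E[\tilde p_\beta;A]\le\E[Z_\beta(\tau)\psi(G_\beta(\tau));A]\le\E[H_\beta;A].
\]
The same bound holds for $\E[p_\beta;A]$.
\end{proof}

\subsection{Solution of the minimization problem}

\begin{proof}[Proof of Theorem \ref{main}]
The constant $C_1$ does not depend on $c$. By (A1), we can choose $c$ so that $C_1/U_\beta'(K-c)\le\epsilon/4$ for all $\beta$. This fixes $\Theta$ and $M$. By Corollary \ref{approx}(ii), all the variables $H_\beta$ that can arise form a uniformly integrable family. So do the variables $Z_\beta(T)\le H_\beta$.

For each integer $j\ge4K$, we carry out the construction with $T=1-2^{-j}$ and $\eta=1/j$. We mostly omit the index $j$. Choose $a_j>0$ with $\P(\chi<a_j)\le1/j$. Lipschitz functions of finitely many increments approximate every $\Fcal_T$-measurable variable in probability. We can thus choose simple data such that $\hat w_\beta(\xi)\to w_\beta$ and $\hat\rho_\beta(\xi)\to\rho_\beta$ in probability as $j\to\infty$, with $\hat F(\xi)$ as close to $\bar F$ in probability as we wish. We have $|S_T-\bar F|\le3K$, and the uniform integrability of $Z_1(T)$ does not depend on these choices. Hence we can choose $\hat F$, then $\delta\le1/j$ in Corollary \ref{approx}, and then $\delta'$ in Lemma \ref{span}, so that
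\[
\E[Z_1(T)|S'_T-\bar F|]\le a_j/j^2 .
\]

By Corollary \ref{approx}(iii),
\begin{equation}\label{Zconv}
Z_\beta(T)-u_\beta'(\xi,G_\beta(T))\to0\quad\text{in probability.}
\end{equation}
Recall that $\E Z_\beta(T)\le C_1$ and $u_\beta'(\xi,g)\ge U_\beta'(K+g)/K$. It follows that the negative parts $G_\beta(T)^-$ are bounded in probability. Since the gains add up to zero, $G(T)$ is bounded in probability. By \eqref{Zconv} again, so is $1/Z_1(T)$.

From \eqref{badevent} we get $\E[Z_1(T);A\cap\{\chi\ge a_j\}]\le1/j$. Therefore $\P(A)\to0$. So Lemma \ref{settle} gives an equilibrium for all large $j$. By \eqref{pclose} and uniform integrability, $\E|\tilde p_\beta-p_\beta|\to0$.

We now compare $p_\beta$ with $\rho_\beta$. Since $G(T)$ is bounded in probability and $U_\beta'$ is continuous and positive, \eqref{Zconv} gives
\[
p_\beta-\rho_\beta-\frac{b'(G_\beta(T))}{U_\beta'(w_\beta+G_\beta(T))}\to0\quad\text{in probability.}
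\]
The function $b'$ is nonnegative and vanishes on $[-c,\infty)$. Hence $|p_\beta-\rho_\beta|$ is at most $p_\beta1_{\{G_\beta(T)<-c\}}$ plus a term that tends to zero in probability. As $|p_\beta-\rho_\beta|\le H_\beta+K$ is uniformly integrable,
\[
\limsup_j\E|p_\beta-\rho_\beta|\le\limsup_j\E[p_\beta;G_\beta(T)<-c]\le\frac{C_1}{U_\beta'(K-c)}\le\frac\epsilon4\ .
\]
Thus $\E|\tilde p_\beta-\rho_\beta|\le\epsilon/2$ for large $j$. Normalizing $\tilde p_\beta$ at most doubles this distance.
\end{proof}

The theorem also has a form in which the beliefs are kept fixed.

\begin{corollary}\label{endow}
Assume {\rm(A1)--(A3)}, and suppose that the densities $\rho_\beta$ are bounded above and away from zero. Then there are bounded endowments $w_\beta'$, arbitrarily close to $w_\beta$ in probability, for which an equilibrium exists under the original beliefs.
\end{corollary}

\begin{proof}
Take the equilibria constructed above along a sequence $\epsilon\to0$, and let $x_\beta$ be the terminal wealth of agent $\beta$. Then $\tilde p_\beta\to\rho_\beta$ in probability, and $\E[\tilde p_\beta U_\beta'(x_\beta)]=Z_\beta(0)\le C_1$. So $x_\beta^-$ is bounded in probability. Since $\sum_\beta x_\beta=\sum_\beta w_\beta$, so is $x_\beta$.

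Define the bounded variable $x_\beta'$ by $\rho_\beta U_\beta'(x_\beta')=\tilde p_\beta U_\beta'(x_\beta)$. Then $x_\beta'-x_\beta\to0$ in probability. Put $w_\beta'=w_\beta+x_\beta'-x_\beta$. With these endowments and the beliefs $Q_\beta^0$, the same prices and strategies lead to the same measures $\tilde N_\beta$. The optimality argument of Lemma \ref{settle} therefore applies unchanged.
\end{proof}

\section{A case in which the revision is necessary}\label{example}

The infimum in \eqref{primal} need not be attained. The following example adapts the mechanism of Hart \cite{Hart} to our setting. Take $n=2$, $m=1$ and $Q_1^0=Q_2^0=\P$. Let
\[
F=1_{\{W^1_1>W^1_{1/2}\}},\qquad w_1=1_{\{W^1_{1/2}>0\}},\qquad w_2=F-w_1,
\]
and let $U_1'(x)=e^{-x}$ and $U_2'(x)=e^{-x}+e^{-2x}$. Assumptions (A1)--(A3) hold.

\begin{proposition}
This economy has no equilibrium under the initial beliefs.
\end{proposition}

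\begin{proof}
Suppose that there is one. The terminal wealths are $x=w_1+G_1(1)$ and $F-x$, and they are bounded. Let $N_1,N_2$ have densities proportional to $U_1'(x)$ and $U_2'(F-x)$. Perturbing the optimal strategies by bounded buy-and-hold positions shows that $S$ is a martingale under both measures. Then so is the bounded process $G_1$. The density $dN_2/dN_1$ is proportional to
\[
L=f(x,F),\qquad f(x,y)=e^{2x-y}+e^{3x-2y}.
\]
Hence, under $N_1$ and given $\Fcal_{1/2}$, the variable $L$ is uncorrelated with $F$ and with $x$.

Put $\bar L=\E_{N_1}[L\mid\Fcal_{1/2}]$. For $y=0,1$, let $x_y(l)$ solve $f(x_y(l),y)=l$. Because $F$ takes two values, $x_F(\bar L)$ is affine in $F$, with $\Fcal_{1/2}$-measurable coefficients. Therefore
\[
\E_{N_1}\big[(L-\bar L)(x-x_F(\bar L))\big]=0 .
\]
Since $f$ is strictly increasing in $x$, this forces $x=x_F(\bar L)$. Under $\P$, the payoff $F$ is a fair coin independent of $\Fcal_{1/2}$, so
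\[
\frac{S_{1/2}}{1-S_{1/2}}=\exp\big(x_0(\bar L)-x_1(\bar L)\big).
\]
With $s_y=e^{x_y(l)-y}$ we have $l=e^y(s_y^2+s_y^3)$, and thus $s_1<s_0$. Also $dx_y/d\log l=(2+s_y/(1+s_y))^{-1}$. It follows that $S_{1/2}$ is a strictly decreasing function of $\bar L$.

On the other hand, $S_{1/2}$ has the same mean under $N_1$ and $N_2$, so it is uncorrelated with $\bar L$ under $N_1$. Hence $\bar L$ and $S_{1/2}$ are constant. The martingale $S$ is then constant on $[0,1/2]$, and $G_1(1/2)=0$. This gives
\[
w_1=\E_{N_1}[x\mid\Fcal_{1/2}]=S_{1/2}\,x_1(\bar L)+(1-S_{1/2})\,x_0(\bar L),
\]
which is a constant. This is a contradiction.
\end{proof}

\section{Conclusion}

Under (A1)--(A3), agents who trade continuously can agree on all prices and trades after an arbitrarily small revision of their beliefs, however incomplete the market is. The value of the minimal revision problem is zero for all bargaining powers, although it need not be attained.

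The theorem gives a dense set of beliefs. It does not assert that this set is open, that the equilibrium is unique, or that a given bargaining scheme converges to it. The equilibrium gains are bounded, but the positions need not be. Utility functions defined only on a half-line, intermediate consumption and filtrations with jumps are not covered.

\appendix

\section{Proof of Lemma \ref{BU}}\label{appBU}

\begin{proof}
If $\Ccal$ is empty, the lemma is Brouwer's theorem. Otherwise $k=m<d$. Choose the vectors of a configuration in order of depth. Each ranges over the unit sphere of a subspace of dimension $(m+j)-(j-1)=m+1$. So $\Vcal$ is an iterated sphere bundle, and hence a compact smooth manifold without boundary, of dimension $m|\Ccal|$.

The group $\Gamma$ has order $2^{|\Ccal|}$ and acts freely on $\Vcal$. Indeed, if $\gamma$ is not the identity, let $\nu$ be a node of least depth with $s_\nu=-$. Then $\gamma\nu=\nu$ and $(\gamma v)_\nu=-v_\nu$. Consequently, equivariant maps from $\Vcal\times\R^\Ocal$ to $\R^\Ocal\times(\R^m)^\Ccal$ are sections of a vector bundle over the manifold $(\Vcal\times\R^\Ocal)/\Gamma$. The rank of this bundle equals the dimension of its base.

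Extend $\Phi$ and $D$ to all $q\in\R^\Ocal$ by first projecting $q$ onto $\Qcal$. Let $q^*$ be the center of $\Qcal$, and let $\mathrm{pr}$ be the projection of $\R^d$ onto $\R^m$. Consider the sections
\[
\Psi_0(v,q)=\big(q-q^*,(\mathrm{pr}\,v_\nu)_{\nu\in\Ccal}\big),\qquad\Psi_1(v,q)=\big(q-\Phi(v,q),D(v,q)\big).
\]
Since $\Qcal$ is convex, all zeros of $(1-t)\Psi_0+t\Psi_1$, for $0\le t\le1$, lie in the compact set $(\Vcal\times\Qcal)/\Gamma$.

By induction on $j$, the zeros of $\Psi_0$ are the points with $q=q^*$ and $v_\nu=\pm e_{m+j}$ whenever $\nu$ starts the $j$-th closed step of a period. There are $2^{|\Ccal|}$ of them, so they form a single orbit.

These zeros are transverse. Let $(\dot v_\nu)$ be tangent to $\Vcal$ at one of them. Then $\dot v_\nu\in\R^{m+j}$ and $\dot v_\nu\cdot v_\nu=0$. For an ancestor $\nu'$ in the same period, $\dot v_\nu\cdot v_{\nu'}=-v_\nu\cdot\dot v_{\nu'}=0$, because $\dot v_{\nu'}\in\R^{m+j-1}$. Thus $\dot v_\nu\in\R^m$. The differential of $\Psi_0$ is therefore injective, and hence bijective.

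Suppose that $\Psi_1$ has no zero. By smooth approximation and the transversality theorem \cite{Hirsch}, we can perturb the homotopy so that it is transverse to the zero section, still starts at $\Psi_0$, has no zero at $t=1$, and has a compact zero set. This zero set is a compact one-dimensional manifold with exactly one boundary point, which is impossible. So $\Psi_1$ has a zero, and it lies in $\Vcal\times\Qcal$.
\end{proof}

\section{Proof of Lemma \ref{estimates}}\label{appest}

\begin{proof}
Unless stated otherwise, all variables are evaluated at the leaves.

(i) The process $Z_\beta G_\beta=L_\beta\cdot\Lambda G_\beta$ is a martingale that starts at zero. On $\{G_\beta\ge0\}$ we have $Z_\beta\le KU_\beta'(-K)$. By Proposition \ref{treeeq}(iii),
\begin{equation}\label{ZG}
\E[Z_\beta G_\beta^-]=\E[Z_\beta G_\beta^+]\le C_2:=KC_0\max_\beta U_\beta'(-K).
\end{equation}
Since $b'=0$ on $[-1,\infty)$, splitting at $G_\beta=-1$ gives $\E Z_\beta\le KU_\beta'(-K-1)+C_2$. This bound does not involve $c$.

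(ii) The gains add up to zero, so $G_\beta\le n\max_{\beta'}G_{\beta'}^-$. By \eqref{bpsi},
\[
\psi(G_\beta)^2\le\psi(n(c+1))^2+\sum_{\beta'}|b(G_{\beta'})| .
\]
Hence $\psi(G_\beta)$ is bounded in $L^2$. For $s>0$, on $\{G_\beta\ge-s\}$ we have $Z_\beta\le KU_\beta'(-K-s)+b'(-s)$. On the complement, \eqref{ZG} gives $\E[Z_\beta\psi(G_\beta);G_\beta<-s]\le\psi(0)C_2/s$. So the variables $Z_\beta\psi(G_\beta)$ are uniformly integrable over all trees and simple data. The de la Vall\'ee Poussin criterion provides $\Theta$ and $M$ at the leaves. Since $Z_\beta$ and $Z_\beta G_\beta$ are martingales and $\psi$ is convex, $Z_\beta\psi(G_\beta)$ is a submartingale. Then so is $\Theta(Z_\beta\psi(G_\beta))$, and the bound holds at every stopping time.

(iii) The processes $\Lambda$, $L_\beta$ and $Z_\beta|G_\beta|$ are nonnegative submartingales, with terminal means at most $1$, $C_1$ and $2C_2$. By Doob's inequality, their maxima over time are uniformly bounded in probability.

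At the leaves, $Z_\beta\ge U_\beta'(K+G_\beta)/K$ and $\E|G_\beta|\le C_0$. So $1/Z_\beta(T)$ is uniformly bounded in probability. For $a>0$, Markov's inequality at the first time when $Z_\beta\le a^2$ gives
\[
\P\big(\min_tZ_\beta(t)\le a^2\big)\le\P(Z_\beta(T)\le a)+a .
\]
Thus the maximum of $1/Z_\beta$ over time is also uniformly bounded in probability. The claim follows from $|S|\le K$ and the identities $1/\Lambda=L_\beta/Z_\beta$, $1/L_\beta=\Lambda/Z_\beta$ and $|G_\beta|=Z_\beta|G_\beta|/Z_\beta$.
\end{proof}

\end{document}
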